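\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Truncated Linear Regression When Almost Nothing Survives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse vector in $\RR^n$ is measured by $N$ Gaussian rows. An adversary who sees everything keeps $m=\alpha N$ of the measurements, and the vector must be recovered from these. For constant $\alpha$, it is known that $O(k\log n)$ survivors suffice for $\ell_1$ minimization. We ask how many are needed when $\alpha\to0$. We prove that $\ell_1$ minimization has a sharp threshold at
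\[
m^*=\Big(\tfrac4\pi\,kN^2\log\tfrac{n^3}{kN^2}\Big)^{1/3}.
\]
Ordinary saturation is an asymptotically worst truncation, and no convex penalty chosen before the truncation does better. In contrast, \emph{every} set of $O(k\log(n/\alpha))$ rows can be decoded by $\ell_1$ minimization after a few columns are reweighted. With $O(k^2\log n+k\log(1/\alpha))$ rows, the weights can be computed in polynomial time. The dependence of the sample size on $1/\alpha$ thus drops from polynomial to logarithmic, with no assumption on the truncation mechanism and with nearly optimal stability to noise. The main tool is a structure theorem: no choice of rows can weaken the design, on sparse vectors, in more than $\log(e/\alpha)$ directions.
\end{abstract}

\section{Introduction}

In sparse linear regression we observe $y=Ax^*+\eta$, where $A$ is an $m\times n$ matrix, $x^*$ has at most $k$ nonzero coordinates, and $\norm{\eta}_2\le\epsilon$. If $A$ has independent standard Gaussian entries, then $O(k\log n)$ rows suffice for \emph{basis pursuit}, which minimizes $\norm{x}_1$ subject to fitting the data, to find $x^*$ with error $O(\epsilon/\sqrt m)$ \cite{CRT}.

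Often only some of the rows reach us, and they are not a random subset. For example, a sensor that saturates yields usable readings only when the response is small. This is called \emph{truncation}. Following the low-dimensional results of \cite{DGTZ}, Daskalakis, Rohatgi and Zampetakis \cite{DRZ} studied sparse regression in which a sample survives when its response lies in a given set. They obtained optimal rates for Gaussian noise, and showed that basis pursuit handles adversarial noise \cite[Theorem 3.4]{DRZ}. They treat the survival probability $\alpha$ as a constant. Other work on truncated regression also assumes that it is not too small \cite{BDNP,KMKC}.

A central tool in \cite{DRZ} is an isometry property that holds for \emph{every} submatrix with a constant fraction of the rows \cite[Theorem G.1]{DRZ}. In compressed sensing, this kind of robustness is called \emph{democracy}, and it is the usual justification for discarding saturated measurements \cite{DLBB,LBDB}. Voroninski and Xu \cite{VX} proved it for any half of the rows of a Gaussian matrix, and Han and Xu \cite{HX} for any fixed fraction.

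How far does democracy extend? Almost surely, any $2k$ out of $N$ Gaussian measurements determine $x^*$, however large $N$ is. But the isometry constants in the works above deteriorate polynomially in $1/\alpha=N/m$. The resulting guarantees therefore require a number of survivors that grows as a power of $N$. We ask whether efficient recovery really needs that many.

\paragraph{Our contribution.} The answer depends on whether the penalty may adapt to the surviving rows.
\begin{itemize}
\item If the penalty is convex and fixed in advance, then $(1-o(1))m^*$ survivors are necessary, and basis pursuit succeeds with $(1+o(1))m^*$ (Theorem~\ref{thm:fixed}). Equivalently, the threshold is $m\sim\frac{12}{\pi}\alpha^{-2}k\log(n/m)$.
\item For every set of $O(k\log(n/\alpha))$ rows there is a weighted $\ell_1$ norm that recovers all $k$-sparse vectors (Theorem~\ref{thm:exist}). For weighted $\ell_1$ norms, the dependence on $\alpha$ is optimal up to a factor $\log\log(1/\alpha)$ (Proposition~\ref{prop:lower}).
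\item With $O(k^2\log n+k\log(1/\alpha))$ rows, one convex program finds suitable weights (Theorem~\ref{thm:efficient}).
\end{itemize}
For $N=n$ and $k=n^{0.1}$, the three sample sizes are $n^{0.7}$, $n^{0.1}$ and $n^{0.2}$, up to logarithms. To our knowledge, the third result is the first polynomial-time guarantee for arbitrarily selected rows whose sample size is logarithmic in $1/\alpha$.

\subsection{Overview of proofs and techniques}

Two lines of work are closest to ours. The first is the analysis of convex programs through Gordon's comparison inequality \cite{Gor85,Gor88}. A direct use of that inequality shows that basis pursuit succeeds with $O(m^*)$ survivors. The new parts of Theorem~\ref{thm:fixed} are the exact constant and the converse for all convex penalties.

The second is the rescaling of columns. Juditsky and Nemirovski \cite{JN} gave an efficiently checkable condition for $\ell_1$ recovery and observed that it can be optimized over column scalings. Our algorithm is a version of their program. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} showed that a computable rescaling repairs the LASSO, with a sample size quadratic in $k$, for i.i.d.\ Gaussian rows whose covariance has few outlying eigenvalues. We owe to them the idea that rescaling can neutralize a few bad directions. Our rows are neither independent nor Gaussian, so we have to extract such directions from each submatrix separately. The proofs have four steps.

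\begin{enumerate}
\item \textbf{Saturation hides the signal.} The $m$ smallest measurements of a unit vector have norm about $\alpha\sqrt{\pi m/6}$. The symmetric convex hull of Gaussian columns contains a large ball, as Gluskin \cite{Glu} showed. So other columns can explain these measurements cheaply.
\item \textbf{No truncation is worse.} Gordon's inequality greatly overestimates what the adversary gains from the large coordinates of an error vector. We fix those coordinates by a net and apply the inequality only to the others.
\item \textbf{Few directions are weak.} Shrinking a direction by a large constant factor on $m$ given rows has probability $e^{-\Omega(m)}$. The adversary has only $(e/\alpha)^m$ sets of rows to choose from. A determinant argument turns this count into a bound of $\log(e/\alpha)$ weak directions.
\item \textbf{Weights spread out the weak directions.} Lowering $O(k)$ weights per weak direction makes all leverage scores at most $1/(8k)$, by a variant of the reweighting of Cohen et al.\ \cite{CLMMPS}. We interleave this step with the previous one, which makes the two logarithms in the sample size add instead of multiply.
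\end{enumerate}

\section{Adversarially truncated linear regression model}

\paragraph{Notation.} For a matrix $G$ and a set $J$ of rows, $G_J$ is the corresponding submatrix. For a vector $v$, $v_U$ is $v$ with its coordinates outside $U$ set to zero. For a weight vector $d$ we write $D=\diag(d)$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. An event holds with high probability if its probability tends to $1$ as $n\to\infty$.

\subsection{Model}

Fix integers $k,n$ and $m\le N$, and a noise level $\epsilon\ge0$. The data are produced in three steps.
\begin{enumerate}
\item A matrix $G\in\RR^{N\times n}$ is drawn with independent standard Gaussian entries.
\item After seeing $G$, an adversary chooses a $k$-sparse $x^*\in\RR^n$, a set $J\subseteq[N]$ of size $m$, and $\eta\in\RR^m$ with $\norm{\eta}_2\le\epsilon$.
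\item We receive $A=G_J$ and $y=Ax^*+\eta$.
\end{enumerate}
Throughout, we set
\[
\alpha=m/N,\qquad L=\log(e/\alpha),\qquad\text{so that}\qquad \binom Nm\le e^{mL}.
\]
This includes the truncation process of \cite{DRZ}. If each sample survives with probability at least $\alpha_0$, then with probability $1-e^{-\Omega(m)}$ the first $m$ survivors are among the first $\lceil2m/\alpha_0\rceil$ draws.

All our estimators solve a \emph{weighted basis pursuit} program
\begin{equation}\label{eq:bp}
\min_{x\in\RR^n}\ \norm{Dx}_1\quad\text{subject to}\quad\norm{Ax-y}_2\le\epsilon .
\end{equation}
Ordinary basis pursuit is the case $D=I$. The following assumption is used only for the sharp threshold. It ensures that $k\log n\ll m^*\ll N$ and that $m^*$ is polynomially smaller than $n$.

\begin{assumption}[Vanishing Survival]\label{ass}
As $n\to\infty$, we have $N/(k\log n)\to\infty$ and $kN^2\le n^{3-c_0}$ for a fixed $c_0>0$.
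\end{assumption}

\section{Recovery from a vanishing fraction of the samples}

\subsection{Fixed penalties}

\begin{theorem}\label{thm:fixed}
Suppose Assumption~\ref{ass} holds. Fix $\gamma\in(0,1)$, and let $m^*=\big(\frac4\pi kN^2\log\frac{n^3}{kN^2}\big)^{1/3}$. Each of the following holds with high probability over $G$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge(1+\gamma)m^*$, then for every choice of the adversary, every solution $\hat x$ of basis pursuit satisfies
\[
\norm{\hat x-x^*}_2\le\frac{28\,\epsilon}{\gamma\alpha\sqrt m}.
\]
\item If $m\le(1-\gamma)m^*$, then for every convex $\psi:\RR^n\to\RR$ there is a $k$-sparse $x^*$ with the following property. When $J$ indexes the $m$ entries of $Gx^*$ that are smallest in absolute value, $x^*$ is not the unique minimizer of $\psi$ on $\{x:Ax=Ax^*\}$.
\end{enumerate}
\end{theorem}

In part (b) there is no noise, the truncation is plain saturation, and $\psi$ may depend on all of $G$. Applying it to a subset of the rows shows that for $N\ge n^{3/2}$, a fixed convex penalty needs $n^{1-o(1)}$ survivors even when $k=1$.

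\subsection{Adapted penalties}

The power of $N$ disappears once the weights may depend on the surviving rows.

\begin{theorem}\label{thm:exist}
There is an absolute constant $M$ with the following property. Let $m_0=Mk\log(n/\alpha)$ and suppose that $m_0\le m\le n$. With high probability over $G$, for every $J$ there are weights $d\in(0,1]^n$, all but at most $8kL$ of them equal to $1$, such that for every $x^*$ and $\eta$, every solution $\hat x$ of Program~\eqref{eq:bp} satisfies
\begin{equation}\label{eq:error}
\norm{\hat x-x^*}_2\le\frac{C\epsilon}{\alpha^{1+m_0/m}\sqrt m}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:efficient}
There is an absolute constant $M$ with the following property. Let $m_0=M(k^2\log n+k\log(1/\alpha))$ and suppose that $m_0\le m\le n$. With high probability over $G$, for every choice of the adversary, the polynomial-time algorithm of Section~\ref{sec:alg} returns a vector $\hat x$ that satisfies \eqref{eq:error}.
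\end{theorem}

Both theorems give exact recovery when $\epsilon=0$. In particular, any $O(k^2\log n)$ rows can be decoded efficiently even if only an $n^{-k}$ fraction of the samples survives. Once $m\ge m_0\log(1/\alpha)$, the error in \eqref{eq:error} is $O(\epsilon/(\alpha\sqrt m))$. The next proposition shows that this error is optimal, and that the term $k\log(1/\alpha)$ is nearly necessary for weighted basis pursuit.

\begin{proposition}\label{prop:lower}
Each of the following holds with probability at least $1-Ce^{-cm}$ over $G$.
\begin{enumerate}[label=(\alph*)]
\item Every estimator has error at least $\epsilon/(20\alpha\sqrt m)$ for some choice of the adversary.
\item Suppose that $2\le k\le m\le n/301$ and $\alpha\le t^{-t}$, where $t=\lceil300m/k\rceil$. Then there is a set $J$ such that, for all weights $d\ge0$, some $k$-sparse $x^*$ is not the unique solution of Program~\eqref{eq:bp} with $\epsilon=0$.
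\end{enumerate}
\end{proposition}

For small $\alpha$, part (b) applies up to $m=ck\log(1/\alpha)/\log\log(1/\alpha)$. The term $k\log n$ is also needed when $2\le k\le n^{1-\Omega(1)}$, since $\ell_1$ recovery of all $k$-sparse vectors requires $\Omega(k\log(n/k))$ rows for any matrix \cite{FPRU}.

We prove no computational lower bound that would explain the gap between $k$ and $k^2$. Heavily saturated rows do resemble samples from a sparse PCA model with a negative spike, for which efficient algorithms are conjectured to need about $k^2$ samples \cite{BDT,KKMR}.

\subsection{Gaussian noise}

If the selection depends arbitrarily on the covariates but does not see the noise, then the prediction error also has only logarithmic dependence on $1/\alpha$.

\begin{corollary}\label{cor:gauss}
Take $m_0$, $m$ and the weights $d$ as in Theorem~\ref{thm:exist} or Theorem~\ref{thm:efficient}. Let $\eta$ be a standard Gaussian vector independent of $(G,J,x^*)$. With high probability, every minimizer $\hat x$ of $\frac1{2m}\norm{Ax-y}_2^2+\lambda\norm{Dx}_1$, with $\lambda=16\sqrt{(\log n)/m}$, satisfies $\frac1m\norm{A(\hat x-x^*)}_2^2\le Cm_0/m$.
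\end{corollary}

\section{The reweighting algorithm}\label{sec:alg}

Let $C_1=3000$. We have not optimized any absolute constants. The algorithm first solves the following program in the variables $d\in[0,1]^n$ and $w_1,\dots,w_n\in\RR^m$:
\begin{equation}\label{eq:weights}
\begin{array}{lll}
\text{maximize}&\sum_{j=1}^n d_j\\[3pt]
\text{subject to}&\big|d_j\mathbf 1\{i=j\}-(A^Tw_j)_i\big|\le d_i/(4k)&\text{for all }i,j\in[n],\\[3pt]
&\norm{w_j}_2\le C_1/\sqrt m&\text{for all }j\in[n].
\end{array}
\end{equation}
It then solves Program~\eqref{eq:bp} with the resulting weights. It needs $k$ and $\epsilon$, but not $N$ or any information about the truncation. Both steps are second-order cone programs of polynomial size. As in \cite{DRZ}, we treat such programs as exactly solvable in polynomial time.

\section{Structure of the proofs}

We state the main lemmas here and derive the theorems from them. The lemmas are proved in the appendices.

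\subsection{The threshold for fixed penalties}

For $z\in\RR^N$, let $q(z)=\min_{|J|=m}\norm{z_J}_2$. This is the distance from $z$ to the set of vectors with at least $m$ zero entries, so $q$ is $1$-Lipschitz. For small $\alpha$, its typical value at a Gaussian vector is
\[
Q(m)=\sqrt{\frac{\pi m^3}{6N^2}}=\alpha\sqrt{\frac{\pi m}6}.
\]

\begin{lemma}\label{lem:q}
Let $g\in\RR^N$ be standard Gaussian. For every $\kappa\in(0,1)$ there is $c_\kappa>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\Pr[q(g)<(1-\kappa)Q(m)]\le e^{-c_\kappa m}$.
\item $\Pr[q(g)>(1+\kappa)Q(m)]\le2e^{-c_\kappa m}$, provided that $\alpha\le c_\kappa$.
\item $\Pr[q(g)>20\alpha\sqrt m]\le e^{-m/4}$.
\end{enumerate}
\end{lemma}

Let $\cF$ be the set of vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. The next two lemmas use the hypotheses of Theorem~\ref{thm:fixed}.

\begin{lemma}\label{lem:cone}
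Let $m\ge(1+\gamma)m^*$. With high probability, $q(Gh)\ge\frac\gamma{10}Q(m)\norm h_2$ for every $h$ such that $\norm{h_{U^c}}_1\le\norm{h_U}_1$ for some $|U|\le k$.
\end{lemma}

\begin{lemma}\label{lem:impostor}
Let $m\le(1-\gamma)m^*$. With high probability, the following holds for every $x\in\cF$. If $J$ indexes the $m$ entries of $Gx$ that are smallest in absolute value, then $G_Jz=G_Jx$ for some $z\in\conv(\cF)$ with $z\ne x$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For (a), let $h=\hat x-x^*$ and $U=\supp(x^*)$. Since $x^*$ is feasible, $\norm{h_{U^c}}_1\le\norm{h_U}_1$. Also $q(Gh)\le\norm{Ah}_2\le2\epsilon$. Lemma~\ref{lem:cone} gives $\norm h_2\le20\epsilon/(\gamma Q(m))$, which implies the claim.

For (b), let $x^*$ maximize $\psi$ over $\cF$, and take $z$ from Lemma~\ref{lem:impostor}. Then $z$ is feasible, and $\psi(z)\le\psi(x^*)$ by convexity.
\end{proof}

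\subsection{Existence of good weights}\label{sec:exist}

Let $s\ge k$ be an integer to be chosen, let $b=s+\lceil9kL\rceil$, and assume that
\begin{equation}\label{eq:standing}
100(s\log n+b)\le m\le n .
\end{equation}
Call a column of $G_J$ \emph{long} if its norm exceeds $4\sqrt m$. We begin with three union bounds.

\begin{lemma}\label{lem:basic}
Let $\tau=\exp\big(-L-6-6b(L+\log n)/m\big)$. With high probability, for every $J$:
\begin{enumerate}[label=(\alph*)]
\item At most $L$ columns of $G_J$ are long.
\item Any $b$ columns of $G_J$ form a matrix of Frobenius norm at most $4\sqrt{mb}$.
\item $\norm{G_Jv}_2\ge\tau\sqrt m\norm v_2$ for all $b$-sparse $v$.
\end{enumerate}
\end{lemma}

Part (c) loses a factor of at least $1/\alpha$. We will confine this loss to a few directions. For $V\in\RR^{n\times t}$, define
\[
\norm v_V=\big(v^T(I+VV^T)^{-1}v\big)^{1/2}.
\]
This norm is at most $\norm v_2$, with equality on the orthogonal complement of the columns of $V$. We allow $t=0$. The next lemma assigns weights to each $V$.

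\begin{lemma}\label{lem:leverage}
For every $V\in\RR^{n\times t}$ there is $d\in(0,1]^n$, with at most $8kt$ entries below $1$, such that for every $v\in\RR^n$ we can write $Dv=e+f$ with
\[
\norm e_\infty\le\frac{\norm{Dv}_1}{8k}\qquad\text{and}\qquad\norm f_2\le\norm v_V .
\]
\end{lemma}

Fix one such vector $d(V)$ for each $V$, and let $B(V)=\{j:d_j(V)<1\}$. We can now state the structure theorem.

\begin{theorem}[Few weak directions]\label{thm:structure}
With high probability, for every $J$ there is a matrix $V$ with at most $L$ columns that has the following property. Let $B$ be the union of $B(V)$ and the indices of the long columns of $A=G_J$. Then
\[
\norm v_V\le C_1\norm{Av}_2/\sqrt m
\]
for every $v$ with at most $s$ nonzero coordinates outside $B$.
\end{theorem}

Maurey's sampling argument, used as in the transfer principle of Oliveira \cite{Oli}, extends these bounds to all vectors.

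\begin{lemma}\label{lem:maurey}
On the events of Lemma~\ref{lem:basic} and Theorem~\ref{thm:structure}, for every $J$ and every $v\in\RR^n$,
\begin{align}
\norm v_V&\le C_1\Big(\frac{\norm{Av}_2}{\sqrt m}+\frac{6\norm{v_{B^c}}_1}{\sqrt s}\Big),\label{eq:Vnorm}\\
\norm v_2&\le\frac1\tau\Big(\frac{\norm{Av}_2}{\sqrt m}+\frac{10\norm{v_{B^c}}_1}{\sqrt s}\Big).\label{eq:2norm}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Take $s=(48C_1)^2k$, so that \eqref{eq:standing} holds for large $M$. Fix $J$ and let $d=d(V)$. Since $d_j=1$ outside $B$, we have $\norm{v_{B^c}}_1\le\norm{Dv}_1$ for all $v$. For $|U|\le k$, Lemma~\ref{lem:leverage} and \eqref{eq:Vnorm} give
\[
\norm{(Dv)_U}_1\le k\norm e_\infty+\sqrt k\norm f_2\le\frac{\norm{Dv}_1}8+C_1\sqrt k\,\frac{\norm{Av}_2}{\sqrt m}+\frac{\norm{Dv}_1}8 .
\]
In particular,
\begin{equation}\label{eq:nsp}
\norm{(Dv)_U}_1\le\tfrac14\norm{Dv}_1+\sqrt{s/m}\,\norm{Av}_2\qquad\text{for all }v\text{ and all }|U|\le k.
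\end{equation}

Let $h=\hat x-x^*$ and $U=\supp(x^*)$. Optimality of $\hat x$ gives $\norm{Dh}_1\le2\norm{(Dh)_U}_1$. By \eqref{eq:nsp},
\[
\norm{h_{B^c}}_1\le\norm{Dh}_1\le4\sqrt{s/m}\,\norm{Ah}_2 .
\]
Since $\norm{Ah}_2\le2\epsilon$, \eqref{eq:2norm} yields $\norm h_2\le82\epsilon/(\tau\sqrt m)$.

It remains to estimate $\tau$. Since $b\le s+10kL$, for large $M$ we have
\[
b(L+\log n)\le s\log n+L\big(s+10k(L+\log n)\big)\le m/100+Lm_0/6 .
\]
Hence $\log(1/\tau)\le(1+m_0/m)L+7$, and so $\tau\ge e^{-9}\alpha^{1+m_0/m}$.
\end{proof}

\subsection{Computing the weights}

Call $d\in[0,1]^n$ \emph{certified} if
\begin{equation}\label{eq:cert}
\norm{Dv}_\infty\le\frac{\norm{Dv}_1}{4k}+\frac{C_1\norm{Av}_2}{\sqrt m}\qquad\text{for all }v\in\RR^n .
\end{equation}
As a function of $v$, the right side is the support function of the symmetric compact convex set
\[
\big\{u+A^Tw:\ |u_i|\le d_i/(4k)\text{ for all }i,\ \norm w_2\le C_1/\sqrt m\big\}.
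\]
So \eqref{eq:cert} says that every column of $D$ lies in this set. The certified vectors are therefore exactly the feasible values of $d$ in Program~\eqref{eq:weights}.

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Take $s=(48C_1k)^2$, so that \eqref{eq:standing} holds for large $M$. Fix $J$. By Lemma~\ref{lem:leverage} and \eqref{eq:Vnorm}, the weights $d(V)$ satisfy
\[
\norm{Dv}_\infty\le\norm e_\infty+\norm f_2\le\frac{\norm{Dv}_1}{8k}+\frac{C_1\norm{Av}_2}{\sqrt m}+\frac{\norm{Dv}_1}{8k},
\]
so they are certified.

The right side of \eqref{eq:cert} is increasing in $d$. Hence the coordinatewise maximum of two certified vectors is certified. It follows that the maximizer $d$ of Program~\eqref{eq:weights} dominates every certified vector. In particular $d\ge d(V)$, so $d$ is positive and equals $1$ outside $B$. Multiplying \eqref{eq:cert} by $k$ shows that $d$ satisfies \eqref{eq:nsp}. The last two paragraphs of the proof of Theorem~\ref{thm:exist} use no other property of $d$, and they apply with the present values of $s$ and $m_0$.
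\end{proof}

\appendix

\section{Gaussian comparison}

We use Gaussian concentration in its usual form: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$.

We also use Gordon's theorem \cite{Gor85}. Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays. Suppose that $\EE X_{ij}X_{i'j'}\ge\EE Y_{ij}Y_{i'j'}$ for all indices, with equality when $i=i'$. Then for all real $\lambda_{ij}$,
\[
\Pr\Big[\min_i\max_j\,(X_{ij}-\lambda_{ij})<0\Big]\le\Pr\Big[\min_i\max_j\,(Y_{ij}-\lambda_{ij})<0\Big].
\]
It extends to the continuous processes below by finite approximation. The following consequences are standard.

\begin{lemma}\label{lem:gordon}
Let $\Gamma\in\RR^{p\times p'}$, $g\in\RR^p$ and $g'\in\RR^{p'}$ have independent standard Gaussian entries. Let $\cU\subseteq\RR^{p'}$ be a nonempty compact set of vectors of norm $r$, and let $W=\max_{u\in\cU}\langle g',u\rangle$.
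\begin{enumerate}[label=(\alph*)]
\item For every nonempty closed $Z\subseteq\RR^p$ and every $a\in\RR$,
\[
\Pr\Big[\min_{u\in\cU}\dist(\Gamma u,Z)<a\Big]\le2\Pr\big[\dist(rg,Z)-W<a\big].
\]
\item With probability at least $1-4e^{-p/2}$, the set $\Gamma\conv(\cU)$ contains every vector of norm at most $\EE W-3r\sqrt p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_0$ be a further independent standard Gaussian. For $u\in\cU$ and unit $w\in\RR^p$, define
\[
X_{u,w}=w^T\Gamma u+rg_0,\qquad Y_{u,w}=r\langle g,w\rangle+\langle g',u\rangle .
\]
The covariance of $X$ minus that of $Y$ equals $(1-\langle w,w'\rangle)(r^2-\langle u,u'\rangle)$. This is nonnegative, and it vanishes if $u=u'$ or $w=w'$.

For (a), apply Gordon's theorem with $i=(u,z)\in\cU\times Z$, $j=w$ and $\lambda_{ij}=a+\langle w,z\rangle$, and use the symmetry of $g'$. Restricting to the event $g_0\le0$ removes the term $rg_0$ at the cost of a factor $2$.

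For (b), take $i=w$ and $j=u$. In the same way,
\[
\Pr\Big[\min_w\max_uw^T\Gamma u<a\Big]\le2\Pr\big[W-r\norm g_2<a\big].
\]
Each of the events $W<\EE W-r\sqrt p$ and $\norm g_2>2\sqrt p$ has probability at most $e^{-p/2}$. So with the stated probability, the support function of $\Gamma\conv(\cU)$ is at least $\EE W-3r\sqrt p$ in every direction.
\end{proof}

\section{Proof of the sharp threshold}

Let $\Lambda=\frac13\log(n^3/(kN^2))$, so that $Q(m^*)=\sqrt{2k\Lambda}$. Assumption~\ref{ass} gives
\[
\tfrac{c_0}3\log n\le\Lambda\le\log n,\qquad\frac{m^*}N\to0,\qquad\frac{m^*}{k\log n}\to\infty,\qquad\log\frac n{m^*}=(1+o(1))\Lambda .
\]

\subsection{Proof of Lemma~\ref{lem:q}}

Let $\rho=\alpha\sqrt{\pi/2}$, so that $Q(m)^2=m\rho^2/3$.

(a) Put $X_i=\max(0,1-g_i^2/\rho^2)\in[0,1]$. Since $g_i^2\ge\rho^2(1-X_i)$, we have
\[
q(g)^2\ge\rho^2\Big(m-\sum_{i=1}^NX_i\Big).
\]
The Gaussian density is at most $(2\pi)^{-1/2}$, so $\EE X_i\le(2\pi)^{-1/2}\cdot4\rho/3=2\alpha/3$. By a Chernoff bound, $\sum_iX_i\le(2+\kappa)m/3$ except with probability $e^{-c_\kappa m}$. In that case $q(g)^2\ge(1-\kappa)Q(m)^2$.

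(b) Let $\rho'=(1+\kappa/3)\rho$. For small $\alpha$ we have $\Pr[|g_i|\le\rho']\ge(1+\kappa/4)\alpha$. So at least $m$ entries lie in $[-\rho',\rho']$, except with probability $e^{-c_\kappa m}$. Given the set of these indices, the entries are independent. Their second moments are at most $\rho'^2/3$, because the Gaussian density decreases away from $0$. By Hoeffding's inequality, the squares of the first $m$ of them sum to at most $(1+\kappa/3)m\rho'^2/3\le(1+\kappa)^2Q(m)^2$, except with probability $e^{-c_\kappa m}$.

(c) If $\alpha\le1/10$, then $\Pr[|g_i|\le4\alpha]\ge2\alpha$. So at least $m$ entries are this small, except with probability $e^{-m/4}$. If $\alpha>1/10$, the first $m$ entries have norm at most $2\sqrt m\le20\alpha\sqrt m$, except with probability $e^{-m/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:cone}}

Let $\kappa=\gamma/10$ and $Q=Q(m)$. Then $\sqrt{2k\Lambda}\le Q/(1+\gamma)\le(1-5\kappa)Q$. Fix an even integer $K\ge60/(\kappa c_0)$, and set
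\[
s_0=\Big\lfloor\frac{c_\kappa m^*}{10\cdot2^K\log n}\Big\rfloor,\qquad s_i=2^is_0\quad(1\le i\le K).
\]
For large $n$ we have $s_0\ge k$ and $Ks_K\le n$.

\paragraph{Splitting the vector.} Let $h$ be a unit vector as in the lemma, and order its coordinates by decreasing magnitude. Those after position $k$ have $\ell_1$ norm at most $\sqrt k$. So for some $s\in\{s_1,\dots,s_K\}$, the coordinates in positions $(s/2,s]$ have $\ell_1$ norm at most $\sqrt k/K$. Let $T$ index the $s$ largest coordinates, and write $v=h_T$, $u=h_{T^c}$ and $p=Ks/2$. Then
\begin{equation}\label{eq:tail}
\norm u_1\le\sqrt k,\qquad\norm u_\infty\le\sqrt k/p .
\end{equation}

Replace $v$ by the nearest point $v'$ of a fixed $n^{-3}$-net of the unit ball of $\RR^T$, of size at most $(3n^3)^s$. Scale $u$ down to a vector $u'$ whose norm $r$ is $\norm u_2$ rounded down to a multiple of $n^{-3}$. Then $u'$ still satisfies \eqref{eq:tail}, and $\norm{h-v'-u'}_2\le2n^{-3}$. In particular,
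\begin{equation}\label{eq:nearunit}
\norm{v'}_2^2+r^2\ge(1-2n^{-3})^2 .
\end{equation}
For each $s$ there are at most $n^{9s}$ triples $(T,v',r)$.

\paragraph{One triple.} Fix a triple that satisfies \eqref{eq:nearunit}. Let $\cU$ be the set of vectors of norm $r$ that are supported on $T^c$ and satisfy \eqref{eq:tail}; we may assume it is nonempty. The vector $\zeta=Gv'$ is independent of the columns in $T^c$. Condition on $\zeta$, and apply Lemma~\ref{lem:gordon}(a) with $Z=\{z:\zeta+z\text{ has at least }m\text{ zeros}\}$. Averaging over $\zeta$ gives
\begin{equation}\label{eq:aux}
\Pr\Big[\min_{u'\in\cU}q\big(G(v'+u')\big)<2\kappa Q\Big]\le2\Pr\big[q(\zeta+rg)-W<2\kappa Q\big].
\end{equation}

The vector $\zeta+rg$ has independent centered Gaussian entries of variance $\norm{v'}_2^2+r^2$. By Lemma~\ref{lem:q}(a), $q(\zeta+rg)\ge(1-2\kappa)Q$ except with probability $e^{-c_\kappa m}\le n^{-10s}$.

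By \eqref{eq:tail}, $W$ is at most $\sqrt k$ times the average of the $p$ largest values of $|g'_j|$. A union bound over their positions and signs gives
\[
\Pr\big[W>(1+\kappa)\sqrt{2k\Lambda}\big]\le(2en/p)^p\,e^{-p(1+\kappa)^2\Lambda}\le e^{-\kappa p\Lambda}\le n^{-10s}.
\]
Here we used $\log(2en/p)=(1+o(1))\Lambda$ and the choice of $K$. Since $(1+\kappa)\sqrt{2k\Lambda}\le(1-4\kappa)Q$, the right side of \eqref{eq:aux} is at most $4n^{-10s}$.

\paragraph{All triples.} A union bound over $s$ and the triples has total failure probability at most $4Kn^{-s_0}=o(1)$. Since $N\le n^{3/2}$, the operator norm of $G$ is at most $n$ with high probability. On these events, every $h$ as above satisfies $q(Gh)\ge2\kappa Q-2n^{-2}\ge\kappa Q$. \qed

\subsection{Proof of Lemma~\ref{lem:impostor}}

The sets $J$ are nested in $m$, so we may take $m=\lfloor(1-\gamma)m^*\rfloor\ge k$. Fix $x\in\cF$ with support $U$. By Lemma~\ref{lem:q}(b), except with probability $2e^{-c_\gamma m}$,
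\[
\norm{G_Jx}_2=q(Gx)\le(1+\gamma)Q(m)\le(1-\gamma^2)\sqrt{2k\Lambda}.
\]

The set $J$ depends only on the columns in $U$. So the columns of $G_J$ outside $U$ form a standard Gaussian matrix $\Gamma$. Let $\cU$ consist of the vectors supported on $U^c$ that have exactly $m$ nonzero entries, each equal to $\pm\sqrt k/m$. They have norm $\sqrt{k/m}$, and they lie in
\[
\conv(\cF)=\{z:\norm z_\infty\le k^{-1/2},\ \norm z_1\le\sqrt k\}.
\]
Choose $m$ disjoint groups of $\lfloor(n-k)/m\rfloor$ coordinates in $U^c$, and take the largest $|g'_j|$ in each group. The expected maximum of $a$ independent standard Gaussians is $(1-o(1))\sqrt{2\log a}$. Hence $\EE W\ge(1-o(1))\sqrt{2k\Lambda}$.

By Lemma~\ref{lem:gordon}(b), except with probability $4e^{-m/2}$, the set $\Gamma\conv(\cU)$ contains the ball of radius $\EE W-3\sqrt k\ge(1-o(1))\sqrt{2k\Lambda}$. It therefore contains $G_Jx$. This gives the required $z$, which differs from $x$ because it vanishes on $U$. Finally, take a union bound over the $|\cF|\le(2n)^k=e^{o(m)}$ choices of $x$. \qed

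\section{Isometry properties}

Throughout this section we assume \eqref{eq:standing}.

\subsection{Proof of Lemma~\ref{lem:basic}}

A standard Gaussian vector in dimension $a$ has norm above $4\sqrt a$ with probability at most $e^{-9a/2}$. Hence (a) fails with probability at most $e^{mL}(ne^{-9m/2})^{\lceil L\rceil}\le e^{-m}$. Since $b\ge L$, (b) fails with probability at most $e^{mL}n^be^{-9mb/2}\le e^{-m}$.

For (c), define $\tau_0$ by $(m-b)\log(1/\tau_0)=m(L+3)+3b\log n$. Since $b\le m/2$, we have $\tau_0\ge\tau$. For each support of size $b$, take a $\tau_0/(4\sqrt b)$-net of the unit sphere with at most $(12\sqrt b/\tau_0)^b$ points. For fixed $J$ and a fixed unit vector $v$, the chi-squared lower tail gives $\Pr[\norm{G_Jv}_2\le2\tau_0\sqrt m]\le(4\tau_0)^m$. The probability that this happens for some $J$ and some net point is at most
\[
e^{mL}\,n^{3b}\,4^m\,\tau_0^{m-b}\le e^{-m}.
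\]
By (b), moving from a $b$-sparse unit vector to the nearest net point changes $\norm{G_Jv}_2$ by at most $\tau_0\sqrt m$. \qed

\subsection{Proof of Theorem~\ref{thm:structure}}

We add weak directions greedily and show that the process stops early.

\paragraph{Chains.} Fix a set $B_0\subseteq[n]$ with $|B_0|\le L$. For vectors $v_1,\dots,v_t$, let $V_i$ be the matrix with columns $v_1,\dots,v_i$, and put
\[
H_i=I+V_iV_i^T,\qquad R_i^2=1+\norm{v_i}_{V_{i-1}}^2 .
\]
The matrix determinant lemma gives $\det H_i=R_1^2\cdots R_i^2$. We call the sequence a \emph{chain} if, for every $i$:
\begin{itemize}
\item $v_i$ lies in the lattice $b^{-1/2}\mathbb Z^n$;
\item $v_i$ has at most $s$ nonzero coordinates outside $B_0\cup B(V_{i-1})$;
\item $R_i\ge e^8$.
\end{itemize}
This definition does not involve $G$. A chain is \emph{$J$-small} if $\norm{G_Jv_i}_2\le3\sqrt m$ for all $i$. We claim that, with probability at least $1-e^{-m}$, no pair $(J,B_0)$ has a $J$-small chain of length $t=\lceil L\rceil$.

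\paragraph{Counting chains.} Let $i\le t$, and fix $v_1,\dots,v_{i-1}$. Since $i-1<L$, the set $B_0\cup B(V_{i-1})$ has at most $L+8kL\le b-s$ elements. It is also already determined. So the support of $v_i$ lies in one of at most $n^s$ sets $T$ of size $b$.

If $R_i\le R$, then $v_i$ lies in the ellipsoid $E=\{v\in\RR^T:v^TH_{i-1}^{-1}v\le R^2\}$, which contains the unit ball. The cubes of side $b^{-1/2}$ centered at the lattice points of $E$ have disjoint interiors and lie in $2E$. Since $0\prec H_{i-1}^{-1}\preceq I$, every principal minor of $H_{i-1}^{-1}$ is at least $\det H_{i-1}^{-1}$. Therefore
\[
\operatorname{vol}(2E)\le(2R)^b\,(2\pi e/b)^{b/2}\,(\det H_{i-1})^{1/2}.
\]
Dividing by the volume of a cube, we find at most $n^s(9R)^bR_1\cdots R_{i-1}$ choices of $v_i$ with $R_i\le R$.

Now fix integers $a_1,\dots,a_t\ge8$. Since $t\le b$, the number of chains with $e^{a_i}\le R_i<e^{a_i+1}$ for all $i$ is at most
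\begin{equation}\label{eq:count}
\prod_{i=1}^tn^s\,9^b\,e^{2b(a_i+1)} .
\end{equation}

\paragraph{The probability of one chain.} For a fixed chain and a fixed $J$, a Gaussian integral in each row gives
\[
\EE\exp\Big(-\frac12\sum_{i=1}^t\norm{G_Jv_i}_2^2\Big)=(\det H_t)^{-m/2}=\prod_{i=1}^tR_i^{-m}.
\]
By Markov's inequality, the chain is $J$-small with probability at most $\prod_ie^{9m/2}R_i^{-m}$.

There are at most $e^{mL}(n+1)^L\le e^{2mL}$ pairs $(J,B_0)$. Combine this with \eqref{eq:count}, using $s\log n\le m/100$ and $b\le m/100$. The claim fails with probability at most
\[
e^{2mL}\Big(\sum_{a\ge8}e^{m(4.56-0.98a)}\Big)^t\le e^{2mL-3mt}\le e^{-m}.
\]

\paragraph{A maximal chain.} Assume that the claim and Lemma~\ref{lem:basic} hold. Given $J$, let $B_0$ index the long columns of $A=G_J$. Let $V$ be the matrix of a longest $J$-small chain, which may be empty. By the claim, it has fewer than $L$ columns.

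Let $v$ have at most $s$ nonzero coordinates outside $B=B_0\cup B(V)$, and suppose that $\norm{Av}_2\le\sqrt m$. Then $v$ is $b$-sparse. Round each of its nonzero coordinates, independently and without bias, to an adjacent multiple of $b^{-1/2}$. The result $v'$ always satisfies $\norm{v-v'}_2\le1$. Each rounding has variance at most $1/(4b)$, so Lemma~\ref{lem:basic}(b) gives
\[
\EE\norm{A(v-v')}_2^2\le\frac{16mb}{4b}=4m .
\]
Some outcome therefore has $\norm{Av'}_2\le3\sqrt m$. This $v'$ cannot extend the chain, so $\norm{v'}_V<e^8$. Hence $\norm v_V\le e^8+1\le C_1$. The theorem follows by homogeneity. \qed

\subsection{Proof of Lemma~\ref{lem:maurey}}

Let $u=v_{B^c}$. If $u\ne0$, let $X$ be the random vector that, with probability $|u_j|/\norm u_1$, has the single nonzero entry $\operatorname{sign}(u_j)\norm u_1$ in position $j$. If $u=0$, let $X=0$. In both cases $\EE X=u$. Let $u'$ be the average of $s$ independent copies of $X$. No column outside $B$ is long, so
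\[
\EE\Big[\norm{u-u'}_2^2+\frac1m\norm{A(u-u')}_2^2\Big]\le\frac{17\norm u_1^2}s .
\]
Choose an outcome for which both $\norm{u-u'}_2$ and $\norm{A(u-u')}_2/\sqrt m$ are at most $\sigma:=5\norm u_1/\sqrt s$.

The vector $v'=v_B+u'$ has at most $s$ nonzero coordinates outside $B$, so it is $b$-sparse. Theorem~\ref{thm:structure} and Lemma~\ref{lem:basic}(c), applied to $v'$, give
\[
\norm v_V\le C_1\Big(\frac{\norm{Av}_2}{\sqrt m}+\sigma\Big)+\sigma,\qquad
\norm v_2\le\frac1\tau\Big(\frac{\norm{Av}_2}{\sqrt m}+\sigma\Big)+\sigma .
\]
These imply \eqref{eq:Vnorm} and \eqref{eq:2norm}. \qed

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:leverage}}

For $\theta\in[0,\infty)^n$, let $d_j=e^{-\theta_j/2}$, and define
\[
F(\theta)=\log\det(I+V^TD^2V)+\frac1{8k}\sum_j\theta_j,\qquad P=DV(I+V^TD^2V)^{-1}V^TD .
\]
The first term of $F$ is nonnegative, so $F$ attains its minimum. We have $\partial F/\partial\theta_j=1/(8k)-P_{jj}$. Thus, at a minimizer, $P_{jj}\le1/(8k)$ for all $j$, with equality whenever $d_j<1$.

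The matrix $P$ satisfies $0\preceq P\preceq I$ and has rank at most $t$, so its trace is at most $t$. Hence at most $8kt$ weights are below $1$. Since $P$ is positive semidefinite, we also have $|P_{ij}|\le1/(8k)$ for all $i,j$.

Put $e=PDv$ and $f=(I-P)Dv$. The bound on $e$ follows from the bound on the entries of $P$. By the Woodbury identity, $I-P=(I+DVV^TD)^{-1}$. Since $D^{-2}\succeq I$,
\[
\norm f_2^2\le v^TD(I-P)Dv=v^T(D^{-2}+VV^T)^{-1}v\le\norm v_V^2 .
\]
This is the bound on $f$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Let $J$ index the $m$ entries of the first column of $G$ that are smallest in absolute value. Let $x$ have first coordinate $\epsilon/(20\alpha\sqrt m)$ and all other coordinates zero. By Lemma~\ref{lem:q}(c), $\norm{Ax}_2\le\epsilon$. So both $x$ and $-x$ can produce the observation $y=0$, and any estimate is at distance at least $\norm x_2$ from one of them.

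(b) Since $tk\le301m\le n$, we can choose disjoint sets $U_1,\dots,U_t$ of $k$ coordinates each. Let $x_i$ equal $k^{-1/2}$ on $U_i$ and zero elsewhere. A row $a$ of $G$ satisfies $|\langle a,x_i\rangle|\le t^{-1/2}$ for all $i$ with probability at least $(2\sqrt t)^{-t}\ge2\alpha$. So there are at least $m$ such rows, except with probability $e^{-m/4}$. Let $J$ index the first $m$ of them. Then $\norm{Ax_i}_2\le\sqrt{m/t}\le\sqrt k/9$ for all $i$.

Form $\lfloor k/2\rfloor$ disjoint pairs of coordinates inside each $U_i$. This gives $p\ge tk/3\ge100m$ pairs. To each pair, associate the unit vector with entries $2^{-1/2}$ and $-2^{-1/2}$ on that pair. Let $S\in\RR^{n\times p}$ have these vectors as columns. They are orthonormal and orthogonal to every $x_i$. Since $J$ depends only on $Gx_1,\dots,Gx_t$, the matrix $AS$ is standard Gaussian.

Apply Lemma~\ref{lem:gordon}(b) with $\cU=\{\pm1\}^p$. Except with probability $4e^{-m/2}$, the set $AS[-1,1]^p$ contains the ball of radius $p\sqrt{2/\pi}-3\sqrt{pm}\ge p/3\ge tk/9$. So for each $i$ there is $z_i$ in the range of $S$ with
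\[
Az_i=Ax_i,\qquad\norm{z_i}_\infty\le\frac1{t\sqrt k}.
\]
We have $z_i\ne x_i$, since $z_i$ is orthogonal to the unit vector $x_i$. Given weights $d$, choose $i$ to maximize $\sum_{j\in U_i}d_j$. The vector $z_i$ is supported on $U_1\cup\dots\cup U_t$, so
\[
\norm{Dz_i}_1\le\frac1{t\sqrt k}\cdot t\sum_{j\in U_i}d_j=\norm{Dx_i}_1 .
\]
Thus $x^*=x_i$ is not the unique solution. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

In both cases the weights satisfy \eqref{eq:nsp} and equal $1$ outside $B$. Moreover $|B|+s\log n\le Cm_0$. Let $\Pi$ be the orthogonal projection onto the span of the columns of $A$ indexed by $B$. No column outside $B$ is long. So with high probability over $\eta$,
\[
\norm{\Pi\eta}_2^2\le C(|B|+\log n)\qquad\text{and}\qquad\norm{A^T(I-\Pi)\eta}_\infty\le8\sqrt{m\log n}.
\]

Let $h=\hat x-x^*$, $U=\supp(x^*)$ and $\rho=\norm{Ah}_2/\sqrt m$. The vector $A^T(I-\Pi)\eta$ vanishes on $B$, so
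\[
\frac1m\eta^TAh\le\frac{\norm{\Pi\eta}_2}{\sqrt m}\,\rho+\frac\lambda2\norm{Dh}_1 .
\]
Optimality of $\hat x$, followed by \eqref{eq:nsp}, gives
\[
\frac{\rho^2}2\le\frac1m\eta^TAh+\lambda\big(2\norm{(Dh)_U}_1-\norm{Dh}_1\big)\le\Big(\frac{\norm{\Pi\eta}_2}{\sqrt m}+2\lambda\sqrt s\Big)\rho .
\]
Hence $\rho^2\le C(|B|+s\log n)/m\le Cm_0/m$. \qed

\end{document}
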